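# Two Snapshots of the Weight Gram Matrices Determine a Deep Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent theories describe feature learning through the weight Gram matrices $W^\top W$. These matrices omit an orthogonal factor in every layer, and with it the directions of the neurons. We ask whether training reveals the omitted factors, and prove that one gradient step does. Consider a deep network with an activation such as GELU or SiLU, constant hidden width below the input dimension, and more training examples than hidden neurons. Given the training data, the Gram matrices before and after one step determine every weight. This holds at every learning rate, for almost all weights and inputs. Consequently, the Gram matrices obey an exact closed recursion of order two, and none of order one. For one-pass stochastic gradient descent with sufficiently high-dimensional inputs, the two snapshots may be arbitrarily far apart. For GELU networks of general shape trained on large batches, we also find, to within one, how many snapshots of any chosen layers determine the network function.

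## 1 Introduction

Weight Gram matrices have become a common way to describe what a deep network learns. The Neural Feature Ansatz [1] relates them to the network's input gradients. Cha, Beaglehole, Radhakrishnan and Lee [2] relate their change to the *virtual update*, the displacement that hidden states would undergo if they followed their own loss gradient. They also find experimentally that the Gram-changing part of the gradient recovers most of the accuracy of ordinary training. Both works start from the network and explain its Gram matrices. We study the reverse direction.

Imagine an observer who knows the architecture, the training data and the learning rate, but sees only the Gram matrices. At any one time, the observer cannot tell $W$ from $QW$ for orthogonal $Q$. Since the activation acts coordinatewise, these weights generally give different features and predictions. In a square layer, nearly half of the parameters are hidden in $Q$. *Can the observer recover the network by watching it train, and how many snapshots are needed?*

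Our starting point is the Gram identity of [2], with its second-order term retained. Let $H_l$ collect the inputs to layer $l$, and let $\Delta_l$ be the loss gradient with respect to $W_lH_l$. Put $V_l=W_l^\top\Delta_l$, so that $H_l-\gamma V_l$ is the virtual update. The step $W_l^+=W_l-\gamma\Delta_lH_l^\top$ changes $G_l=W_l^\top W_l$ by

$$
G_l^+-G_l=-\gamma\,(V_lH_l^\top+H_lV_l^\top)+\gamma^2H_l\Delta_l^\top\Delta_lH_l^\top. \tag{1}
$$

We treat (1) as a system of equations for the hidden orthogonal factors, and make four contributions:

- **Section 3:** Two consecutive snapshots determine all weights, even when parameters far outnumber examples. No symmetry remains, and uniqueness holds over the whole parameter space.
- **Section 4.1:** For one-pass stochastic gradient descent (SGD), the initial and final snapshots determine the entire trajectory.
- **Section 4.2:** For general widths and any set of observed layers, a dimension count gives the threshold for recovering the network function from large-batch training.
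- **Section 5:** Under gradient descent (GD), the Gram matrices form a closed dynamical system of order exactly two.

## 2 Gram Shift as a Probe

A small example shows how motion can reveal neurons. Let $f(x)=\sum_j w_j(q_j^\top x)^2$, where the $q_j^\top$ are the rows of an orthogonal matrix $Q$. The first Gram matrix is the identity, whatever $Q$ is. Suppose that the residuals $r_i$ satisfy $\sum_i r_ix_ix_i^\top=I$. Then (1) gives

$$
G_0^+-G_0=-4\gamma\,Q^\top\operatorname{diag}(w)\,Q+O(\gamma^2).
$$

If the $w_j$ are distinct, the eigenvectors of the leading term are the neurons.

Counting also suggests that two snapshots might suffice. A square layer has $d^2$ weights, and two Gram matrices contain $d^2+d$ numbers. However, in a deep network both $H_l$ and $V_l$ depend nonlinearly on the unknown factors. Equation (1) also sums over examples and discards an antisymmetric part. A surplus of equations excludes neither dependencies among them nor distant solutions, and the proof must handle both.

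## 3 Two Snapshots Determine the Weights

**Settings.** We use the network model of [2]:

$$
h_0=x,\qquad z_{l+1}=W_lh_l,\qquad h_{l+1}=\sigma(z_{l+1})\quad(0\le l<L),\qquad f_\theta(x)=w^\top h_L,
$$

where $h_l\in\mathbb R^{d_l}$. Write $W_L=w^\top$, $z_{L+1}=f_\theta$ and $\theta=(W_0,\dots,W_L)\in\mathbb R^P$.

The inputs are $X=[x_1,\dots,x_N]$, and the loss is $\mathcal L=\sum_i\ell(f_\theta(x_i),y_i)$ with $\partial_f\ell=\mu(f)-y$. Here $\mu$ is the identity for squared loss and the sigmoid for cross-entropy. The residuals are $r_i=\mu(f_\theta(x_i))-y_i$, and $\theta^+=\theta-\gamma\nabla\mathcal L$. The labels and the learning rate $\gamma>0$ are fixed. "Almost every" refers to Lebesgue measure.

The **standard setting** consists of three assumptions:

1. $L\ge2$ and $d_0>d_1=\dots=d_L=d\ge2$.
2. $\sigma$ is real analytic and not a polynomial, with $\sigma(0)=0$, $\sigma'(0)>0$ and $\sigma''(0)\ne0$.
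3. $y_i\neq\mu(0)$ for every $i$.

GELU and SiLU satisfy the second assumption. The third allows arbitrary nonzero regression targets, and arbitrary $\{0,1\}$ labels under cross-entropy.

**Definition 1.** The **snapshot** of $\theta$ is $G(\theta)=(G_0,\dots,G_L)$. A **twin** of $\theta$ is a parameter $\tilde\theta\ne\theta$ with $\Phi(\tilde\theta)=\Phi(\theta)$, where $\Phi(\theta)=(G(\theta),G(\theta^+))$.

The following is our main result.

**Theorem 1.** *In the standard setting, let $N>Ld$. For almost every $(\theta,X)$, the parameter $\theta$ has no twin. Moreover, there is a finite constant $C=C(\theta,X)$ such that*

$$
\|\tilde\theta-\theta\|\le C\,\|\Phi(\tilde\theta)-\Phi(\theta)\|\qquad\text{for all }\tilde\theta\in\mathbb R^P. \tag{2}
$$

*Proof Sketch.* If twins existed on a set of positive measure, we could locally choose one as a smooth function of $(\theta,X)$. We show in stages that this choice cannot depend on $X$.

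First, move the inputs along $\ker W_0$. Part of the observation is unaffected by this motion, and that part already determines the weights locally. The twin must therefore stay fixed. Comparing the remaining part shows that the two networks give the same virtual update to *each individual input*.

Next, any $N-1$ of these virtual updates, together with the first snapshot, determine the weights locally. Hence the twin does not depend on the omitted input. It is then a twin for all inputs at once, which we show is impossible. The full proof is in Appendix B.1. ∎

For example, take $d_0=3072$ and four hidden layers of width $256$, as in the CIFAR experiments of [2], with a scalar output. The network has $983{,}296$ weights, of which one snapshot leaves $130{,}560$ dimensions undetermined. One step on $1{,}025$ generic inputs removes all of this ambiguity.

**Number of Examples.** For local uniqueness, the required number of examples is proportional to the width and independent of the depth.

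**Proposition 1.** *In the standard setting:*

*(a) If $N>2d$, then for almost every $(\theta,X)$, some neighborhood of $\theta$ contains no twin of $\theta$.*

*(b) If $N<(d-1)/4$, then for every $X$, almost every $\theta$ has a continuum of twins.*

Thus the sample requirement in Theorem 1 has the optimal order in $d$ at each fixed depth. The proof is in Appendix B.2.

## 4 Distant and Partial Snapshots Suffice

We now consider one-pass SGD, in which the step from $\theta_t$ to $\theta_{t+1}$ uses its own batch $X_t$. The observer knows the batches, denoted collectively by $\mathbf X$.

### 4.1 Before and After Training

**Theorem 2.** *In the standard setting, suppose that $d_0>3d$ and that every batch has more than $Ld$ examples. Fix any $T\ge1$. For almost every $(\theta_0,\mathbf X)$, inequality (2) holds at $\theta=\theta_0$ with $\Phi(\theta_0)=(G(\theta_0),G(\theta_T))$. In particular, these two snapshots determine $\theta_0,\dots,\theta_T$.*

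*Proof Sketch.* The argument for Theorem 1 shows that a smoothly chosen twin does not depend on the last batch. We can then replace that batch by zero and use induction on $T$. The full proof is in Appendix B.1. ∎

### 4.2 Layer-wise Observation

Now allow general widths, and suppose that only a nonempty set $\mathcal O\subseteq\{0,\dots,L\}$ of layers is observed. Put $d_{L+1}=1$ and $k_l=\min(d_l,d_{l+1})$. The number of degrees of freedom in one partial snapshot $G_{\mathcal O}=(G_l)_{l\in\mathcal O}$ is

$$
m=\sum_{l\in\mathcal O}\left(d_lk_l-\binom{k_l}{2}\right).
$$

Call a batch **large** if, for every real $y$, more than $4P$ of its labels differ from $y$.

**Theorem 3.** *Let $\sigma$ be GELU, let all hidden widths be at least two, and let all batches be large. Observe $G_{\mathcal O}$ at fixed times $0=t_1<\dots<t_n$. For almost every $(\theta_0,\mathbf X)$:*

*(a) If $nm>P$, every initialization with the same observations computes the function $f_{\theta_0}$.*

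*(b) If $nm<P$, a continuum of initializations have the same observations and compute distinct functions.*

*Proof Sketch.* If two networks compute different functions, a perturbation of the batch can steer one gradient arbitrarily while fixing the other to first order. Each later snapshot therefore imposes $m$ independent conditions on a competitor. The full proof is in Appendix B.3. ∎

In the example of Section 3, the first layer alone has $m=753{,}792$. With large batches, two snapshots of this single Gram matrix determine the function computed by all the layers together.

## 5 Link to Gram-Based Models of Training

A theory stated in terms of Gram matrices would ideally predict their evolution without referring to the weights. Theorem 1 tells us how much memory an exact theory of this kind needs.

**Corollary 1.** *In the standard setting, run full-batch GD with $N>Ld$. For almost every $X$, there is a map $F$, independent of the initialization, such that for almost every $\theta_0$,*

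$$
G(\theta_{t+1})=F\big(G(\theta_{t-1}),G(\theta_t)\big)\qquad\text{for all }t\ge1.
$$

*There is no map $F_1$ with $G(\theta^+)=F_1(G(\theta))$ for almost every $\theta$.*

The proof is in Appendix B.4. A rule that updates Gram matrices from their current values and the data alone must therefore be an approximation to GD. Once the latest Gram shift is also recorded, nothing is lost. The two snapshots determine every hidden representation, and hence the Target Linearity of [2] at every layer and every later time.

## 6 Related Work & Discussion

**Related Work.** The closest work is [2], from which we take identity (1) and the virtual update. That paper asks whether Gram matrices capture learning, and tests this with a modified optimizer that still stores the full weights. To our knowledge, recovery of the weights from successive Gram matrices has not been studied before.

Bendory, Dym, Edidin and Suresh [3] recover a matrix from its Gram matrix when it lies in a generic translate of a low-dimensional semialgebraic set. In our problem, the candidates for $\theta^+$ form the image of an orbit under a GD step. This set cannot be translated freely, so their theorem does not apply.

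Marcotte, Peyré and Gribonval [4] obtain closed training equations for path variables of ReLU networks and, under balance conditions, for products of linear layers. The loss factors locally through those variables. It does not factor through the Gram matrices.

**Link to Delay Embedding.** Reconstructing a state from repeated observations is the idea behind the theorems of Takens [5] and Aeyels [6], which require a generic observation function. Here the observation is prescribed, and the dynamics can be perturbed only through the training inputs.

## References

[1] A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.

[2] T. Cha, D. Beaglehole, A. Radhakrishnan, D. Lee. The weight Gram matrix captures sequential feature linearization in deep networks. arXiv:2605.06258.

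[3] T. Bendory, N. Dym, D. Edidin, A. Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.

[4] S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.

[5] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898, 1981.

[6] D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.*, 1981.

[7] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

[8] M. Vanelli, J. M. Hendrickx. Local identifiability of networks with nonlinear node dynamics. arXiv:2412.08472.

[9] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

[10] S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, N. Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901.

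[11] S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*, 2019.

[12] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.

[13] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[14] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

## A Related Works & Limitations

### A.1 Further Related Works

Earlier identifiability results observe a network's outputs [7, 8, 9], hidden activations [10] or input gradients [11]. Our observer is given none of these.

Deriving global generic uniqueness from tangent information is a familiar strategy in tensor decomposition [12]. The counting argument in Lemma 5 follows Sontag [13]. Lemma 4 is a local identifiability statement of the kind studied in [8, 9], and we prove the case we need.

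### A.2 Limitations

**On Computation.** The results concern information. We give no efficient recovery algorithm and no bound on the constant in (2). The observer must know the training data.

**On Sample Size.** We do not settle global uniqueness for $(d-1)/4\le N\le Ld$. Theorem 3 uses much larger batches than Theorems 1 and 2, and leaves the case $nm=P$ open.

**On Activations.** Theorem 1 needs some restriction on $\sigma$. For odd $\sigma$, negating both $W_0$ and $W_1$ gives a twin. For ReLU, two neurons in one layer may have strictly negative preactivations on all inputs, which is an open condition. A small rotation mixing their incoming weight rows then gives a twin.

## B Proofs

We use three standard facts.

**(F1)** A nonzero real-analytic function on $\mathbb R^a$ has a closed null zero set. Hence an analytic matrix that is injective at one point is injective on an open set of full measure.

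**(F2)** Let $Z$ be the zero set of an analytic map on an open subset of $\mathbb R^a\times\mathbb R^b$. If its projection to $\mathbb R^a$ is not null, then $Z$ contains the graph of a smooth map on a ball. Indeed, $Z$ is a countable union of analytic submanifolds [14]. By Sard's theorem, the projection is a submersion at some point of one of them, and so has a local section.

**(F3)** Let $F(p,q)$ be smooth, where $p\in\mathbb R^a$ and $q$ ranges over a $k$-dimensional manifold. The set of $p$ for which some $q$ satisfies $F(p,q)=0$ and $\operatorname{rank}D_pF(p,q)>k$ is null. Indeed, near each such pair, $k+1$ of the equations cut out a manifold of dimension $a-1$, and countably many such manifolds cover all these pairs.

Since $\sigma(0)=0$, a zero input contributes nothing to the weight gradient. In particular, the step on a zero batch is the identity map.

In the standard setting, write $\kappa=\sigma'(0)$ and $\rho_i=\mu(0)-y_i\neq0$. Call $\theta$ *full rank* if every $W_l$, including $w^\top$, has full rank. The parameters with the same snapshot as such a $\theta$ are

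$$
\tilde W_l=Q_lW_l\quad(Q_l\in O(d),\ l<L),\qquad \tilde w=\pm w.
$$

The kernel of $DG(\theta)$ consists of the directions

$$
\dot W_l=A_lW_l\quad(A_l^\top=-A_l,\ l<L),\qquad\dot w=0. \tag{3}
$$

### B.1 Proof for Theorems 1 and 2

**Statement.** *In the standard setting, take $T\ge1$ steps on batches of size greater than $Ld$, and assume $d_0>3d$ if $T\ge2$. For almost every $(\theta_0,\mathbf X)$, the map $\Phi(\theta_0)=(G(\theta_0),G(\theta_T))$ satisfies (2) at $\theta_0$.*

We first prove three lemmas about a single step. In the examples built for the first two, the inputs and the rows of $W_0$ are supported on the first $d$ coordinates. We identify that subspace with $\mathbb R^d$ and treat $W_0$ as square.

**Lemma 1.** *If $N>2d$, the map*

$$
\Psi(\theta,X)=\big(G(\theta),\ G_0G_0^+G_0,\ G_1^+,\dots,G_L^+\big)
$$

*has injective $\theta$-derivative for almost every $(\theta,X)$.*

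*Proof.* By (F1), it suffices to find one full-rank example where the derivative is injective on the directions (3).

Some $d+1$ of the $\rho_i$, say the first $d+1$, have a common sign $\eta$. Take a $d\times(d+1)$ matrix whose rows are orthonormal and orthogonal to $(|\rho_i|^{1/2})_{i\le d+1}$. Let $\xi_i$ be its $i$-th column divided by $|\rho_i|^{1/2}$, and put $\xi_i=0$ for $i>d+1$. Then

$$
\sum_i\rho_i\xi_i=0,\qquad\sum_i\rho_i\xi_i\xi_i^\top=\eta I. \tag{4}
$$

Let $S=\operatorname{diag}(1,\dots,d)$. For orthogonal $Q_l$ and $\varepsilon>0$, set

$$
x_i=\varepsilon^2\xi_i,\qquad W_l=\kappa^{-1}Q_l\ \ (l\le L-2),\qquad W_{L-1}=\varepsilon^{-1}Q_{L-1},\qquad w=\varepsilon S\mathbf 1.
$$

Write $B_l=Q_{l-1}\cdots Q_0$, with $B_0=I$, and $R_l=Q_{L-1}\cdots Q_l=B_LB_l^\top$. For $l<L$, Taylor expansion at the input $x_i$ gives

$$
h_l=\varepsilon^2B_l\xi_i+O(\varepsilon^4),\qquad z_L=\varepsilon B_L\xi_i+O(\varepsilon^3),\qquad r_i=\rho_i+O(\varepsilon^2),
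$$

$$
\nabla_{h_l}f=R_l^\top S\big(\kappa\mathbf 1+\varepsilon\sigma''(0)B_L\xi_i\big)+O(\varepsilon^2).
$$

Summing over examples and using (4), we obtain

$$
V_lH_l^\top=\eta\,\sigma''(0)\,\varepsilon^3R_l^\top SR_l+O(\varepsilon^4).
$$

Also $\Delta_lH_l^\top=W_l^{-\top}V_lH_l^\top=O(\varepsilon^3)$, so the last term of (1) is $O(\varepsilon^6)$. Hence

$$
\varepsilon^{-3}(G_l^+-G_l)\longrightarrow-2\gamma\eta\,\sigma''(0)\,R_l^\top SR_l.
$$

The left side extends analytically in $(\varepsilon,Q)$ to $\varepsilon=0$, so its $Q$-derivatives converge too.

At $Q_0=\dots=Q_{L-1}=I$, the derivative of $R_l^\top SR_l$ along (3) is the commutator $[S,\,A_l+\dots+A_{L-1}]$. A skew matrix commuting with $S$ is zero. Thus these commutators all vanish only if every $A_l$ does. The limiting derivative is injective, so the derivative is injective for small $\varepsilon>0$. Finally, $G_0G_0^+G_0=\kappa^{-4}G_0^+$ on $\mathbb R^d$, so $\Psi$ contains all the matrices used. ∎

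**Lemma 2.** *If $J\subseteq\{1,\dots,N\}$ has at least $L(d-1)+1$ elements, the map*

$$
\Gamma_J(\theta,X)=\big(G(\theta),\ (r_i\nabla_xf_\theta(x_i))_{i\in J}\big)
$$

*has injective $\theta$-derivative for almost every $(\theta,X)$.*

The vectors $r_i\nabla_xf_\theta(x_i)$ are the columns of $V_0$.

*Proof.* Again one example suffices. Replace $w$ by $\varepsilon w$ and divide the second component by $\varepsilon$. As $\varepsilon\to0$, it converges to $(\rho_i\nabla_xf_\theta(x_i))_{i\in J}$, together with its derivatives in the hidden weights. We therefore need a full-rank network and $L(d-1)+1$ points at which the input gradients detect every nonzero direction (3).

Take $W_l=a_lI$ with $a_l>0$, and define $u_0(s)=s$ and $u_{l+1}(s)=\sigma(a_lu_l(s))$. Then $u_l(0)=0$ and $u_l'(0)>0$.

We can choose the $a_l$ successively so that $u_0,\dots,u_{L-1}$ are linearly independent. Otherwise $\sigma(au_l)$ would lie in $\operatorname{span}(u_0,\dots,u_l)$ for all $a>0$, and by analyticity for all real $a$. Differentiating at $a=0$ would put infinitely many powers of $u_l$ in this span, because $\sigma$ is not a polynomial. Those powers vanish to distinct orders at zero, which is a contradiction.

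Fix $s_1,\dots,s_L$ such that the $L\times L$ matrix $(u_l(s_k))$ is invertible. Define

$$
g_l(s)=\prod_{k=l}^{L-1}a_k\sigma'(a_ku_k(s)),\qquad\text{so that}\qquad
\frac{g_l'(0)}{g_l(0)}=\frac{\sigma''(0)}{\kappa}\sum_{k=l}^{L-1}a_ku_k'(0)\ne0.
$$

Writing $x^{(p)}$ for the coordinates of $x$, the variation of $f$ along (3) is

$$
\dot f(x)=\sum_{l<L}(\nabla_{h_l}f)^\top A_lh_l=\sum_{l<L}\sum_{p\ne q}(A_l)_{pq}\,w_p\,g_l(x^{(p)})\,u_l(x^{(q)}).
$$

Use the points $0$ and $s_ke_p$, where $1\le k\le L$ and $1\le p<d$. For $p<q$,

$$
\partial_q\dot f(s_ke_p)-\partial_q\dot f(0)=\sum_{l<L}(A_l)_{pq}\Big[w_pu_l'(0)\big(g_l(s_k)-g_l(0)\big)-w_qg_l'(0)u_l(s_k)\Big].
$$

For each pair $p<q$, the brackets form an $L\times L$ matrix. Its determinant is a polynomial in $(w_p,w_q)$ that is nonzero at $(0,1)$. Choose $w$ so that all these determinants are nonzero. If $\nabla\dot f$ vanishes at the chosen points, then every $A_l$ is zero. ∎

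**Lemma 3.** *If $\theta$ is full rank, $G(\tilde\theta)=G(\theta)$, and $G(\tilde\theta^+)=G(\theta^+)$ for every $X$, then $\tilde\theta=\theta$.*

*Proof.* Write $\tilde W_l=Q_lW_l$ and $\tilde w=\pm w$. Take $X=[x,0,\dots,0]$ with $x$ in the row space of $W_0$, and let $\delta_l$ be the first column of $\Delta_l$. Equation (1) becomes

$$
G_l^+-G_l=h_lv_l^\top+v_lh_l^\top,\qquad v_l=-\gamma r_1\nabla_{h_l}f+\tfrac12\gamma^2\|\delta_l\|^2h_l.
$$

Full rank and $\rho_1\ne0$ imply that $v_l$ and $\tilde v_l$ are nonzero at $x=0$. The hypothesis gives

$$
(h_l^\top\zeta)(v_l^\top\zeta)=(\tilde h_l^\top\zeta)(\tilde v_l^\top\zeta)\qquad\text{for all }\zeta. \tag{5}
$$

Fix $l<L$ and suppose inductively that $Q_k=I$ for $k<l$. Then $z=z_{l+1}$ is a local coordinate near $x=0$, with $h_{l+1}=\sigma(z)$ and $\tilde h_{l+1}=\sigma(Q_lz)$.

For small $z\ne0$, unique factorization in (5) shows that $h_{l+1}$ is parallel to $\tilde h_{l+1}$ or to $\tilde v_{l+1}$. We have $h_{l+1}=\kappa z+O(\|z\|^2)$, while $\tilde v_{l+1}$ has a nonzero limit. Since $d\ge2$, the second alternative fails on a nonempty open set. All $2\times2$ minors of $[\sigma(z),\sigma(Q_lz)]$ vanish on that set, and hence on $\mathbb R^d$.

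The lowest-order terms of these minors show that $Q_lz$ is parallel to $z$ for every $z$, so $Q_l=\pm I$. If $Q_l=-I$, then $\sigma(-s)\sigma(t)=\sigma(s)\sigma(-t)$. Differentiating at $t=0$ shows that $\sigma$ is odd, contradicting $\sigma''(0)\ne0$. Thus every $Q_l$ equals $I$.

Now $\tilde h_L=h_L$, so (5) gives $\tilde v_L=v_L$ for small $x\ne0$. Letting $x\to0$ yields $\tilde w=w$. ∎

We now prove the statement.

*Proof.* We prove uniqueness by induction on $T$. Write $\theta=\theta_0$, and let $X=X_{T-1}$ be the last batch, of size $N$. Extend the maps of Lemmas 1 and 2 to $T$ steps by

$$
\Psi=\big(G(\theta),\ G_0(\theta)G_0(\theta_T)G_0(\theta),\ G_1(\theta_T),\dots,G_L(\theta_T)\big),\qquad
\Gamma_J=\big(G(\theta),\ V_{\cdot J}\big).
$$

Here $V$ is the matrix $V_0$ of the last step, and $V_{\cdot J}$ consists of its columns in $J$. We use only the sets $J$ that omit one index, for which $|J|\ge Ld\geq L(d-1)+1$.

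When all earlier batches are zero, these are the original maps. By (F1), their $\theta$-derivatives are injective on an open set of full measure.

Suppose that uniqueness fails on a set that is not null. By (F2), there is a smooth map $\phi$ on a ball $U$ of pairs $(\theta,\mathbf X)$ such that $\tilde\theta=\phi(\theta,\mathbf X)$ differs from $\theta$ and has the same two snapshots. Shrink $U$ so that, throughout it, $\theta$ is full rank and the derivatives above are injective.

**Step 1: a criterion for $\phi$ to stay fixed.** Let $\Lambda$ be a smooth map with injective $\theta$-derivative on $U$, and suppose that

$$
\Lambda(\phi(\theta,\mathbf X),\mathbf X)=\Lambda(\theta,\mathbf X)\qquad\text{on }U. \tag{6}
$$

Differentiating gives $D_\theta\Lambda(\tilde\theta,\mathbf X)\,D_\theta\phi=D_\theta\Lambda(\theta,\mathbf X)$. Hence $D_\theta\Lambda(\tilde\theta,\mathbf X)$ also has rank $P$. The map $(\vartheta,\hat{\mathbf X})\mapsto(\Lambda(\vartheta,\hat{\mathbf X}),\hat{\mathbf X})$ is therefore injective near $(\tilde\theta,\mathbf X)$. By (6) and continuity of $\phi$, for $\hat{\mathbf X}$ near $\mathbf X$,

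$$
\Lambda(\tilde\theta,\hat{\mathbf X})=\Lambda(\theta,\hat{\mathbf X})\quad\Longrightarrow\quad\phi(\theta,\hat{\mathbf X})=\tilde\theta. \tag{7}
$$

**Step 2: the virtual updates agree.** Fix a point of $U$. Choose $\nu\ne0$ in the common kernel of the first-layer matrices of $\theta$, $\theta_{T-1}$ and $\tilde\theta_{T-1}$. If $T=1$, the three kernels coincide and $d_0>d$ suffices. Otherwise, $\nu$ exists because $d_0>3d$.

Replace the last batch by $X_\xi=X+\nu\xi^\top$, where $\xi\in\mathbb R^N$. In both networks, all preactivations in the last step are unchanged, and so are all $\Delta_l$. Only the final first-layer matrix changes, by $-\gamma\Delta_0\xi\nu^\top$. This change vanishes after right multiplication by $G_0(\theta)=G_0(\tilde\theta)$.

Thus $\Psi$ is unchanged for both networks. It satisfies (6), being a function of the two snapshots. By (7), the same $\tilde\theta$ has the same snapshots as $\theta$ for all small $\xi$.

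Put $K=\Delta_0^\top\Delta_0$ in the last step. Subtracting the two copies of (1) shows that

$$
-\gamma\big[(V-\tilde V)X_\xi^\top+X_\xi(V-\tilde V)^\top\big]+\gamma^2X_\xi(K-\tilde K)X_\xi^\top
$$

is constant in $\xi$. Its quadratic part is $\gamma^2\big(\xi^\top(K-\tilde K)\xi\big)\nu\nu^\top$, so $K=\tilde K$. Its linear part then gives $b\nu^\top+\nu b^\top=0$ for $b=(V-\tilde V)\xi$, which forces $b=0$. Hence $V=\tilde V$ at every point of $U$.

**Step 3: $\phi$ does not depend on the last batch.** By Step 2, each $\Gamma_J$ satisfies (6). If $J$ omits $i$, then $\Gamma_J$ does not depend on the $i$-th input of the last batch. By (7), the derivative of $\phi$ in that input vanishes on $U$. This holds for every $i$.

Fix $\theta$ and the earlier batches. Then a single $\tilde\theta\ne\theta$ satisfies $G(\tilde\theta_T)=G(\theta_T)$ for an open set of last batches. By analyticity, it does so for every last batch.

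If $T=1$, this contradicts Lemma 3. If $T\ge2$, take the last batch to be zero, which gives $G(\tilde\theta_{T-1})=G(\theta_{T-1})$. Uniqueness for $T-1$ steps then fails on an open set, contrary to the induction hypothesis.

**Step 4: stability.** Fix $(\theta,\mathbf X)$ where uniqueness holds and $D_\theta\Psi$ is injective. Then $D\Phi(\theta)$ is injective, which gives (2) near $\theta$. For large $\|\tilde\theta\|$, inequality (2) follows from $\sum_l\operatorname{tr}G_l(\tilde\theta)=\|\tilde\theta\|^2$. On the remaining compact set, $\|\Phi(\tilde\theta)-\Phi(\theta)\|$ has a positive minimum. ∎

### B.2 Proof for Proposition 1

**Statement.** *In the standard setting, local uniqueness holds almost everywhere if $N>2d$. If $N<(d-1)/4$, then for every $X$, almost every $\theta$ has a continuum of twins.*

*Proof.* The first claim follows from Lemma 1, since $\Psi$ is a polynomial function of $\Phi$.

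For the second, fix $X$ and a full-rank snapshot. The parameters with this snapshot form a manifold of dimension $Ld(d-1)/2$. On this manifold, $\Delta_l^\top\Delta_l=V_l^\top G_l^\dagger V_l$, where $\dagger$ denotes the pseudoinverse. By (1), the next snapshot is a smooth function of the following quantities:

- $V_0$, whose $N$ columns lie in a fixed $d$-dimensional space;
- the $d\times N$ matrices $H_l$ and $V_l$, for $1\le l<L$;
- the vector $w^+\in\mathbb R^d$.

These contain at most $2LNd<Ld(d-1)/2$ numbers. Hence $D\Phi$ has a nonzero kernel at every full-rank $\theta$. Its rank is constant on an open set of full measure by (F1), and there the constant rank theorem gives a curve of twins. ∎

### B.3 Proof for Theorem 3

**Statement.** *For GELU networks with hidden widths at least two and large batches, $n$ partial snapshots almost always determine $f_{\theta_0}$ if $nm>P$. They almost always leave a continuum of functions if $nm<P$.*

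Call $\theta$ *regular* if its matrices have full rank and the $P$ partial derivatives of $f_\theta$ in $\theta$ are linearly independent functions of $x$. We use two lemmas.

**Lemma 4.** *Almost every $\theta$ is regular.*

*Proof.* It suffices to find one complex $\theta$ at which the derivatives are linearly independent over $\mathbb C$ as functions of real $x$. Their evaluation determinant at suitable real inputs is then a nonzero entire function of $\theta$, so it is nonzero almost everywhere on $\mathbb R^P$.

For real $t$, GELU satisfies

$$
\sigma(\mathrm it)=\frac{\mathrm it}2-\frac{t}{\sqrt{2\pi}}\int_0^te^{s^2/2}\,ds.
$$

Thus $|\sigma(\mathrm it)|\asymp e^{t^2/2}$ and $|\sigma'(\mathrm it)|\asymp|t|e^{t^2/2}$ as $|t|\to\infty$.

Put $c_0=e_1$. For $l\ge1$, choose $c_l\in\mathbb R^{d_l}$ with nonzero entries and $\sum_jj\,c_{l,j}=0$. Let row $j$ of $W_l$ be $\mathrm ij\,c_l^\top$ for $l<L$, and let $w=c_L$. With $\zeta_l=c_l^\top h_l$, we have $z_{l,j}=\mathrm ij\zeta_{l-1}$ for $1\le l\le L$. Each $\zeta_l$ is real, because the imaginary parts cancel. Along a ray $x=s\bar x$ with $e_1^\top\bar x\ne0$ and $s\to\infty$,

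$$
|\zeta_l|\asymp\exp(d_l^2\zeta_{l-1}^2/2)\to\infty.
$$

Fix a parameter direction. We claim that each entry of the variation $\dot z_l$ either vanishes on the whole ray, or tends to infinity in modulus while bounded by a power of $|\zeta_{l-1}|$. This holds for $\dot z_1=s\dot W_0\bar x$. For $1\le l\le L$,

$$
\dot z_{l+1,p}=\sum_j\Big[(\dot W_l)_{pj}\,\sigma(\mathrm ij\zeta_{l-1})+(W_l)_{pj}\,\sigma'(\mathrm ij\zeta_{l-1})\,\dot z_{l,j}\Big].
$$

All $(W_l)_{pj}$ are nonzero. If $\dot z_{l,j}\not\equiv0$, the second term in the $j$-th bracket dominates the first. So the bracket has modulus $\exp(j^2\zeta_{l-1}^2/2)\,|\zeta_{l-1}|^{O(1)}$ unless $(\dot W_l)_{pj}=0$ and $\dot z_{l,j}\equiv0$. The nonzero bracket with the largest $j$ dominates the sum, which proves the claim.

It also follows that $\dot z_{l+1}\equiv0$ forces $\dot W_l=0$ and $\dot z_l\equiv0$. If $\dot f\equiv0$, descending through the layers gives $\dot W_l=0$ for $l\ge1$, and $\dot W_0\bar x=0$. Varying $\bar x$ gives $\dot W_0=0$. ∎

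**Lemma 5.** *Almost every large batch $X$ has the following property. Whenever $\theta$ is regular and $f_{\tilde\theta}\ne f_\theta$, the range of the $X$-derivative of $(\nabla\mathcal L(\theta),\nabla\mathcal L(\tilde\theta))$ contains $\mathbb R^P\times\{0\}$.*

*Proof.* If the property fails, some $(\alpha,\tilde\alpha)$ with $\alpha\ne0$ is orthogonal to the range. Put $g=\alpha^\top\nabla_\theta f_\theta$ and $\tilde g=\tilde\alpha^\top\nabla_\theta f_{\tilde\theta}$, and define

$$
\psi(x,y)=\big(\mu(f_\theta(x))-y\big)g(x)+\big(\mu(f_{\tilde\theta}(x))-y\big)\tilde g(x).
$$

Orthogonality says that $\nabla_x\psi(x_i,y_i)=0$ for every $i$.

Suppose that $\psi(\cdot,y)$ is constant for two values of $y$. Both constants are zero, since $\psi(0,y)=0$. Subtracting gives $\tilde g=-g$, and then $(\mu(f_\theta)-\mu(f_{\tilde\theta}))\,g\equiv0$. This is impossible, because both factors are nonzero analytic functions.

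The batch is large, so $\psi(\cdot,y_i)$ is nonconstant for at least $4P+1$ indices $i$. For each of these, take a derivative of least positive order that is nonzero at $x_i$. Its order is at least two. Removing one differentiation gives a function $\partial_x^{\beta_i}\psi(\cdot,y_i)$ that vanishes at $x_i$ and has nonzero gradient there.

The resulting $4P+1$ equations involve different inputs, so their $X$-derivative has rank $4P+1$. Apply (F3) with $q=(\theta,\tilde\theta,\alpha,\tilde\alpha)\in\mathbb R^{4P}$, and take the countable union over the indices and multi-indices. ∎

We now prove the statement.

*Proof.* For almost every $(\theta_0,\mathbf X)$, every batch satisfies Lemma 5. Every iterate is also regular: compose a nonzero analytic function certifying regularity with the iterate map, evaluate at $\mathbf X=0$, and apply (F1).

(a) Fix a regular $\theta_0$. The initializations with the same first observation form a manifold of dimension $P-m$. Suppose that one of them, $\tilde\theta_0$, matches all observations and has $f_{\tilde\theta_0}\ne f_{\theta_0}$.

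**Case 1: $f_{\tilde\theta_t}\ne f_{\theta_t}$ for all $t<t_n$.** Consider the equations

$$
G_{\mathcal O}(\theta_{t_j})-G_{\mathcal O}(\tilde\theta_{t_j})=0,\qquad j=2,\dots,n.
$$

Their derivative in the batches $X_{t_j-1}$ is block triangular. The map $G_{\mathcal O}$ has rank $m$ at each true iterate, so each diagonal block has rank at least $m$ by Lemma 5. The total rank is at least $(n-1)m>P-m$. By (F3), such $\mathbf X$ form a null set.

**Case 2: the functions first agree at some time $1\le t<t_n$.** By regularity, there are $P$ rational inputs $p_k$ such that $(f_\vartheta(p_k))_k$ has invertible derivative at $\vartheta=\theta_t$. By Lemma 5, the equations $f_{\theta_t}(p_k)-f_{\tilde\theta_t}(p_k)=0$ have derivative of rank $P>P-m$ in $X_{t-1}$. Apply (F3), and take the countable union over $t$ and the inputs $p_k$.

Fubini's theorem completes part (a).

(b) The map from $\theta_0$ to all observations has rank at most $nm<P$. By (F1), its rank is locally constant almost everywhere, so its fiber contains a curve through $\theta_0$. Regularity makes $\theta\mapsto f_\theta$ injective near $\theta_0$. ∎

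### B.4 Proof for Corollary 1

**Statement.** *Under the assumptions of Theorem 1, the snapshots of full-batch GD almost always obey a recursion of order two, and obey none of order one.*

*Proof.* The map $(\theta,X)\mapsto(\theta^+,X)$ is analytic, and its Jacobian determinant equals one at $X=0$. It is therefore a local diffeomorphism almost everywhere, so preimages of null sets are null. By Theorem 1, for almost every $(\theta_0,X)$, no iterate has a twin.

Fix a typical $X$. For each $\theta$ without a twin, define

$$
F\big(G(\theta),G(\theta^+)\big)=G\big((\theta^+)^+\big),
$$

and extend $F$ arbitrarily elsewhere. This is well defined and gives the recursion.

Suppose that a map $F_1$ existed. Obtain $\tilde\theta$ from $\theta$ by negating $W_0$, an operation that preserves both the snapshot and Lebesgue measure. For almost every $\theta$, we would have

$$
G(\tilde\theta^+)=F_1(G(\tilde\theta))=F_1(G(\theta))=G(\theta^+).
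$$

Then $\tilde\theta$ would be a twin of $\theta$, contradicting Theorem 1. ∎
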